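\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Dom}{\mathcal{D}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Approximate Nash realizations\\ on an infinite time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash systems are control systems with analytic semi-algebraic vector fields and readouts. We determine, up to a factor of two, how well Nash systems of arbitrary dimension can approximate the response of an analytic system, uniformly over all inputs and all times. The input takes finitely many values, all systems are forward complete, and the initial state of the analytic system is assumed to be interior to its reachable set. The best error is comparable to the sensitivity of the output to the initial state along a canonical submanifold. This submanifold is cut out by functions whose observation algebra has finite transcendence degree. For generic systems it follows that arbitrarily good approximation is possible if and only if the output is Lyapunov stable, uniformly in the input. Fading memory is not needed: one polynomial system, in which only the initial state is varied, approximates all stable systems with given dimensions and input set.
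\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A Nash system is a control system whose vector fields and readout are analytic and semi-algebraic. The class contains polynomial and rational systems, and the power-law models of biochemistry with rational exponents. After state variables are added, it also contains neural differential equations of any width and depth with activation functions such as $\tanh$.

N\v{e}mcov\'a and Petreczky \cite{NP}, continuing \cite{NPS}, described the response maps which Nash systems reproduce exactly for short times. Such a realization exists, after an arbitrarily short initial input, if and only if the observation algebra has finite transcendence degree, and this degree is the minimal dimension. Among the intended applications they name identification and model reduction. These involve approximate models, whereas finite transcendence degree is destroyed by arbitrarily small perturbations. We therefore ask which responses can be \emph{approximated} by Nash systems, and whether the transcendence degree still matters.

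On a bounded time interval it does not, since bilinear systems already suffice \cite{Fliess,SussmannApprox}. On an unbounded interval, approximation is known to be possible when the system forgets its past. Boyd and Chua \cite{BoydChua} assume fading memory, and Hanson and Raginsky \cite{HansonRaginsky} assume uniform asymptotic incremental stability. For certain multistable systems without inputs there are results which discard a set of initial states of small measure \cite{SagodiPark}. We know of no earlier condition that is both necessary and sufficient when the dimension of the model is unrestricted.

Let $\Sigma$ be a forward complete analytic system of dimension $n$ with finitely many input values, whose initial state $x_0$ is interior to its reachable set. The \emph{sensitivity} $\sigma(S)$ along a submanifold $S$ through $x_0$ is the largest spread of outputs that an input can produce from an arbitrarily small piece of $S$. We call $\Sigma$ \emph{stable} if the sensitivity along the whole state space is zero. Our results are these.

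\noindent
1) There is a canonical germ of a submanifold $S$ at $x_0$ such that the infimum of the uniform errors of forward complete Nash models lies between $\sigma(S)/2$ and $\sigma(S)$.

\noindent
2) The germ $S$ is cut out by functions whose observation algebra has finite transcendence degree. For generic $\Sigma$ it is a full neighborhood of $x_0$. Thus a generic system can be approximated arbitrarily well if and only if it is stable.

\noindent
3) For given dimensions and input set, a single polynomial system approximates every stable system, through the choice of its initial state alone. Here smoothness and forward completeness near $x_0$ are enough.

\noindent
4) Suppose the sensitivity along every curve through $x_0$ exceeds $2\delta$. Then one Nash model with error at most $\delta$ and dimension $d$ forces $\Sigma$ to have local coordinates whose observation algebra has transcendence degree at most $n(d-n+1)$. For fully actuated systems $\dot x=a(x)+u$, $y=x$, it forces the response to be exactly that of a Nash system.

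The lower bound comes from running the system and its model in parallel, as in Sussmann's uniqueness theory \cite{SussmannMin} and Furstenberg's theory of joinings \cite{Furstenberg}. Passing to products of models in order to obtain a common factor is an idea from ergodic theory \cite{LPT}. The upper bound builds on the universal differential equation of Bournez and Pouly \cite{BournezPouly}, which approximates a single signal and answers a question of Rubel \cite{Rubel}. The resulting models have unbounded states and need initial states of unlimited precision. They show that the lower bound is of the right size, and are not meant for computation.

Section \ref{sec:notation} fixes the terminology. Section \ref{sec:joint} defines the germ $S$, and Section \ref{sec:factor} relates it to the transcendence degree. The approximating systems are constructed in Section \ref{sec:shadow}. Section \ref{sec:main} contains the main theorem and examples. The results quoted from the literature are stated in the Appendix.

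%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology} \label{sec:notation}

Throughout, $U$ is a finite set of input values. An \emph{input} is a sequence $u=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$ with $\alpha_i\in U$ and $t_i\ge 0$. As in \cite{NP}, a \emph{generalized input} may also have negative $t_i$.

A \emph{system} $\Sigma=(M,f,h,x_0)$ consists of a manifold $M$, vector fields $f_\alpha$ for $\alpha\in U$, a readout $h:M\to\real^r$ and an initial state $x_0$. It is smooth or analytic if these data are. In any system, $\phi_u(x)$ denotes the state reached from $x$ under $u$. The states reached from $x$ by inputs form the \emph{reachable set} $\reach(x)$. Those reached by generalized inputs form the \emph{orbit} of $x$. Orbits always carry their own manifold topology, see Theorem \ref{thm:orbit}.

A \emph{relaxed input} is a measurable family of weights $\lambda_\alpha(t)\ge0$ with sum one. It acts through $\dot x=\sum_\alpha\lambda_\alpha(t)f_\alpha(x)$. A state is \emph{complete} if the solution starting there exists on $[0,\infty)$ for every relaxed input. States reachable from a complete state are complete. A system is \emph{(forward) complete} if its initial state is. Its \emph{response map} is then $p(u)=h(\phi_u(x_0))$, defined for all inputs $u$.

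The vector fields are tangent to every orbit. By local existence in the orbit and uniqueness in $M$, a relaxed trajectory lies near each time in a single orbit and is continuous there. Hence a complete state is also complete for the system restricted to its orbit.

\begin{definition}
\emph{Nash dynamics} $\Lambda=(X,g)$ of dimension $d\ge0$ consist of an open connected semi-algebraic set $X\subseteq\real^d$ and vector fields $g_\alpha$ on $X$ which are Nash, that is, analytic and semi-algebraic. Together with a Nash readout and an initial state they form a \emph{Nash system}. We write $\Na$ for the set of response maps of complete Nash systems of all dimensions, and put
\[
\dist(p)=\inf_{q\in\Na}\ \sup_u|p(u)-q(u)|\in[0,\infty].
\]
The supremum is over all inputs, of any duration.
\end{definition}

By Theorem \ref{thm:relaxed}, the supremum is unchanged if relaxed inputs are admitted.

\begin{definition}
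Suppose all states near $x_0$ are complete. The \emph{sensitivity} of $\Sigma$ along a germ of a submanifold $S$ at $x_0$ is
\[
\sigma(S)=\inf_B\ \sup_u\ \diam h(\phi_u(B)),
\]
where $B$ ranges over the neighborhoods of $x_0$ in $S$. We write $\sigma(M)$ when $S$ is the germ of $M$, and call $\Sigma$ \emph{stable} if $\sigma(M)=0$.
\end{definition}

Stability means that initial states close to $x_0$ give outputs close to $p$, for all inputs and times. The difference need not decay.

\begin{assumption} \label{ass}
Except in Section \ref{sec:shadow}, $\Sigma$ is a complete analytic system of dimension $n$, and $x_0$ is an interior point of $\reach(x_0)$.
\end{assumption}

In particular, all states near $x_0$ are complete. The orbit of $x_0$ has interior points, so it is open, and the Lie brackets of the $f_\alpha$ span the tangent space at each of its points.

For a germ $\psi$ at $x_0$ of an analytic map into a Euclidean space, the \emph{observation algebra} $A_{obs}(\psi)$ is the $\real$-algebra generated by the components of $\psi$ and their iterated Lie derivatives along the $f_\alpha$.

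%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Joint orbits} \label{sec:joint}

Let $\Lambda=(X,g)$ be Nash dynamics, let $\xi\in X$, and let $x$ lie in the orbit of $x_0$. Denote by $L$ the orbit of $\xi$, and by $Z$ the orbit of $(\xi,x)$ under the vector fields $(g_\alpha,f_\alpha)$ on $X\times M$. By Theorem \ref{thm:orbit} the projections
\[
\pi:Z\to L,\qquad \pr:Z\to M
\]
are analytic submersions. The map $\pr$ immerses the fibre $\pi^{-1}(\xi)$ into $M$. The germ of this fibre at $(\xi,x)$ thus gives a germ of an analytic submanifold of $M$ at $x$, which we denote by $S(\Lambda,\xi,x)$. Its points are reached from $x$ by generalized inputs that bring $\Lambda$ back to $\xi$.

\begin{proposition} \label{prop:basic}
\emph{(i)} If a generalized input $u$ is defined at $(\xi,x)$, then $\phi_u$ maps $S(\Lambda,\xi,x)$ onto $S(\Lambda,\phi_u(\xi),\phi_u(x))$.

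\noindent
\emph{(ii)} $S(\Lambda\times\Lambda',(\xi,\xi'),x)$ is contained in both $S(\Lambda,\xi,x)$ and $S(\Lambda',\xi',x)$.
\end{proposition}
\begin{IEEEproof}
(i) The map $\phi_u$ is a local diffeomorphism of $Z$ covering the local diffeomorphism $\phi_u$ of $L$.
(ii) Forgetting one of the two Nash components maps the larger joint orbit continuously into the smaller one, and fibres into fibres.
\end{IEEEproof}

\begin{definition}
Among all pairs $(\Lambda,\xi)$ with $\xi$ complete, those which minimize $\dim S(\Lambda,\xi,x)$ are called \emph{optimal at $x$}. For an optimal pair, $S_x=S(\Lambda,\xi,x)$ is the \emph{hidden germ} at $x$. We abbreviate $S=S_{x_0}$.
\end{definition}

Let $(\Lambda,\xi)$ be optimal and let $\xi'$ be a complete state of $\Lambda'$. The germ of the product lies in $S(\Lambda,\xi,x)$ and cannot have smaller dimension, so the two are equal. Hence
\begin{equation} \label{eq:smallest}
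S_x\subseteq S(\Lambda',\xi',x)\quad\text{whenever $\xi'$ is complete.}
\end{equation}
In particular, $S_x$ does not depend on the optimal pair. By Proposition \ref{prop:basic}(i), $\dim S_{\phi_u(x)}\le\dim S_x$ for every input $u$ defined at $x$.

\begin{proposition} \label{prop:interior}
Let $\xi_0$ be a complete state of $\Lambda$. Let $Z$ be the joint orbit of $(\xi_0,x_0)$, and let $O$ be the interior in $Z$ of the reachable set of $(\xi_0,x_0)$. Then $O$ contains a point of the form $(\xi_1,x_0)$.
\end{proposition}
\begin{IEEEproof}
The set $O$ is invariant under inputs, because each $\phi_u$ is an open map of $Z$. By Theorem \ref{thm:krener}, applied on $Z$, it is dense in the reachable set of $(\xi_0,x_0)$. That set projects onto $\reach(x_0)$. Thus $\pr(O)$ is invariant under inputs and dense in $\reach(x_0)$.

By Theorem \ref{thm:krener} on $M$, the neighborhood $\reach(x_0)$ of $x_0$ contains a non-empty open set of states from which $x_0$ can be reached. This open set meets $\pr(O)$, and invariance gives $x_0\in\pr(O)$.
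\end{IEEEproof}

\begin{corollary} \label{cor:lower}
Let a complete Nash system with dynamics $\Lambda$ have response map $q$, and suppose $|p(u)-q(u)|\le\delta$ for all inputs $u$. Then $\Lambda$ has a complete state $\xi_1$ with $\sigma(S(\Lambda,\xi_1,x_0))\le2\delta$.
\end{corollary}
\begin{IEEEproof}
Let $k$ be the readout of the Nash system. Take $\xi_1$ from Proposition \ref{prop:interior}. It is reachable, hence complete. There is a neighborhood $B$ of $x_0$ in $S(\Lambda,\xi_1,x_0)$ such that each $(\xi_1,x)$ with $x\in B$ is reached from the initial states by some input $v$. For every input $u$,
\[
|h(\phi_u(x))-k(\phi_u(\xi_1))|=|p(vu)-q(vu)|\le\delta .
\]
The point $k(\phi_u(\xi_1))$ does not depend on $x$. Therefore $\diam h(\phi_u(B))\le2\delta$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction to a Nash factor} \label{sec:factor}

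A \emph{morphism} into Nash dynamics $(X,g)$ is an analytic map $j$ from an open subset of $M$ to $X$ such that $Dj\,f_\alpha=g_\alpha\circ j$ for all $\alpha$. If $j$ is defined on all of $M$, then $j(x_0)$ is complete and the joint orbit of $(j(x_0),x_0)$ lies in the graph of $j$. By \eqref{eq:smallest}, $j$ is then constant on $S$. Conversely, we now exhibit $S$ as the fibre of a morphism defined near $x_0$.

\begin{procedure} \label{proc:factor}
Let $(\Lambda,\xi_0)$ be optimal at $x_0$, with $\Lambda=(X,g)$ of dimension $d$. Let $c=n-\dim S$, and suppose $c\ge1$.
\begin{enumerate}
\item Choose $(\xi_1,x_0)\in O$ as in Proposition \ref{prop:interior}.

\item Find analytic submersions $\kappa$ and $\theta$ into $\real^c$, defined near $x_0\in M$ and near $\xi_1\in L$, such that $S$ is the fibre of $\kappa$ through $x_0$, $\kappa\circ\pr=\theta\circ\pi$, and $f_\alpha$ and $g_\alpha$ project to the same vector field $\bar f_\alpha$.

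\item Put $e=\dim L-c$. Choose affine coordinates $\xi=(\xi',\xi'')\in\real^e\times\real^{d-e}$, centered at $\xi_1$, in which $\ker D\theta(\xi_1)=\real^e\times\{0\}$. For $\xi\in L$ near $\xi_1$, write $\ker D\theta(\xi)$ as the graph of a matrix $P(\xi):\real^e\to\real^{d-e}$.

\item Let $A_{11},\dots,A_{22}$ be the blocks of $Dg_\alpha(\xi)$. Define Nash vector fields $\tilde g_\alpha$ in the variables $(\xi,P)$ by $\dot\xi=g_\alpha(\xi)$ and
\[
\dot P=A_{21}+A_{22}P-PA_{11}-PA_{12}P .
\]
Choose iterated brackets $\tilde Y_1,\dots,\tilde Y_{e+c}$ of them whose $\xi$-components $Y_i(\xi)$ form a basis of $T_{\xi_1}L$ at $\xi=\xi_1$.

\item Using $e+c$ rows that are independent at $\xi_1$, solve
\begin{equation} \label{eq:solve}
\textstyle\sum_i\gamma_{\alpha i}\,Y_i(\xi)=\big(0,\ g_\alpha''(\xi)-Pg_\alpha'(\xi)\big)
\end{equation}
for Nash functions $\gamma_{\alpha i}(\xi,P)$ on a ball around the origin. Put $G_\alpha=\sum_i\gamma_{\alpha i}\tilde Y_i$.

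\item Let $T$ be the germ at $\xi_1$ of $\{\xi\in L\mid\xi'=0\}$. Put $j(x)=(\xi,P(\xi))$, where $\xi=(\theta|_T)^{-1}(\kappa(x))$.
\end{enumerate}
\end{procedure}

\begin{theorem} \label{thm:factor}
Let $\Sigma$ satisfy Assumption \ref{ass}. There is a morphism $j$ of constant rank $c=n-\dim S$ from a neighborhood of $x_0$ into Nash dynamics, whose fibre through $x_0$ has germ $S$. Given an optimal pair of dimension $d$, one can choose $j$ with
\[
\trdeg A_{obs}(j)\le c\,(d-c+1).
\]
\end{theorem}
\begin{IEEEproof}
If $c=0$, take a constant map into dynamics with zero vector fields. For $c\ge1$ we justify Procedure \ref{proc:factor}.

We first show that $\dim S_x$ is constant near $x_0$. Every state near $x_0$ is reachable from $x_0$. By Theorem \ref{thm:krener}, the set of states from which $x_0$ can be reached has an interior point $\phi_v(x_0)$, for some input $v$. By continuity of $\phi_v$, the state $x_0$ can be reached from every state near $x_0$. Since $\dim S_x$ does not increase under inputs, it is constant on an open neighborhood $M_0$ of $x_0$.

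Let $z=(\xi,x)$ lie in the open set $Z_0=O\cap\pr^{-1}(M_0)$. Then $\xi$ is complete, and $S(\Lambda,\xi,x)$ has dimension $\dim S=\dim S_x$ by Proposition \ref{prop:basic}(i). So it equals $S_x$. Consequently
\[
\Delta(x)=D\pr\,(\ker D\pi(z))
\]
depends only on $x$, and not on the choice of $z\in Z_0$ over $x$. A local section of $\pr$ shows that $\Delta$ is an analytic distribution near $x_0$. The fibres of $\pi$ in $Z_0$ give integral manifolds through all points, so $\Delta$ is involutive. By Proposition \ref{prop:basic}(i) it is invariant under the local flows of the $f_\alpha$.

The Frobenius theorem now gives a submersion $\kappa$ with $\ker D\kappa=\Delta$, under which each $f_\alpha$ projects to a vector field $\bar f_\alpha$. The map $\kappa\circ\pr$ is locally constant on the fibres of $\pi$, so near $(\xi_1,x_0)$ it factors as $\theta\circ\pi$. The map $\theta$ is a submersion and sends $g_\alpha$ to $\bar f_\alpha$. This establishes step 2).

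Because $g_\alpha$ projects under $\theta$, its local flow preserves $\ker D\theta$. The Riccati equation in step 4) describes how the variational equation moves the graph of a matrix. Hence the $\tilde g_\alpha$, their brackets, and the $G_\alpha$ are all tangent to the local manifold $\tilde L=\{(\xi,P(\xi))\}$.

The germ $T$ has dimension $c$ and is transversal in $L$ to $\ker D\theta$, so $\theta|_T$ is invertible. On $\tilde L$, the right side of \eqref{eq:solve} is $g_\alpha$ minus the vector $(g_\alpha',Pg_\alpha')\in\ker D\theta$. It is therefore tangent to $L$, so all rows of \eqref{eq:solve} hold on $\tilde L$. Along $T$ it is tangent to $T$, and $D\theta$ maps it to $\bar f_\alpha$. Thus $G_\alpha$ is tangent to the part of $\tilde L$ over $T$, where it corresponds to $\bar f_\alpha$. This gives $Dj\,f_\alpha=G_\alpha\circ j$. The rank and the fibres of $j$ are those of $\kappa$.

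Finally, $\ker D\theta(\xi)$ is an $e$-dimensional subspace of the span of $Y_1(\xi),\dots,Y_{e+c}(\xi)$. In this basis it is described by $ec$ affine coordinates on a Grassmannian, and $P$ is a Nash function of these coordinates and $\xi$. As $\xi'=0$ on $T$, the map $j$ is a Nash function of $d-e+ec$ analytic germs. Every element of $A_{obs}(j)$ is a Nash function of $j$. The ring of Nash germs in $m$ variables has transcendence degree $m$, and $e\le d-c$. Hence
\[
\trdeg A_{obs}(j)\le d+e(c-1)\le c\,(d-c+1).
\]
\end{IEEEproof}

Call $\Sigma$ \emph{generic} if, in some chart, the Taylor coefficients at $x_0$ of two of its vector fields are algebraically independent over $\rat$.

\begin{corollary} \label{cor:generic}
If $\Sigma$ is generic, then $S$ is the germ of $M$.
\end{corollary}
\begin{IEEEproof}
Suppose $c\ge1$, and take $j$ and $G_\alpha$ as above. The components of the $G_\alpha$ are algebraic over the field generated by the coordinates and finitely many real numbers. So are all their derivatives. Hence the field $F$ generated over $\rat$ by the components of $j$ and their iterated Lie derivatives has finite transcendence degree over $\rat$.

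Let $\psi=(\psi_1,\dots,\psi_c)$ be components of $j$ with independent differentials. For $a\in F$ we have $da=\sum a_i\,d\psi_i$. Evaluating on $c$ brackets on which the $d\psi_i$ are independent shows that $a_i\in F$. So the partial derivatives of order at most $k$ of elements of $F$ are rational over $F$ in those of $\psi$.

Since $D\psi\,f_\alpha\in F^c$, we can express $c$ components of $f_\alpha$ rationally over $F$ through $D\psi$ and the other $n-c$ components. Do this for the two given vector fields and differentiate up to order $k$. With $N_k=\binom{n+k}{n}$, algebraic independence gives
\[
2nN_k\le 2(n-c)N_k+cN_{k+1}+\trdeg_\rat F .
\]
This fails for large $k$, because $N_{k+1}/N_k\to1$.
\end{IEEEproof}

Call $\Sigma$ \emph{fully actuated} if it has the form $\dot x=a(x)+u$, $y=x$, on an open subset of $\real^n$, and $U\subset\real^n$ affinely spans $\real^n$. For such systems the reduction has a global version.

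\begin{proposition} \label{prop:actuated}
If $\Sigma$ is fully actuated and $S$ is a point, then $p\in\Na$.
\end{proposition}
\begin{IEEEproof}
For an optimal pair, $\pi:Z\to L$ is a local diffeomorphism. Let $\Pi(z)$ be the orthogonal projector of $\real^d$ onto $D\pi(\ker D\pr(z))$. The flows preserve this family of subspaces. Hence along $(g_\alpha,f_\alpha)$, with $A=Dg_\alpha(\xi)$,
\[
\dot\Pi=(I-\Pi)A\Pi+\Pi A^{T}(I-\Pi).
\]
The vector fields $a,\partial/\partial x_1,\dots,\partial/\partial x_n$ are constant linear combinations of the $f_\alpha$. Let $Y_0,Y_1,\dots,Y_n$ be the same combinations of the $g_\alpha$. At every $(\xi,x)\in Z$, injectivity of $D\pi$ shows that the vectors $(I-\Pi)Y_i(\xi)$, $1\le i\le n$, are independent. Moreover
\[
(I-\Pi)Y_0(\xi)=\textstyle\sum_{i=1}^n a_i(x)\,(I-\Pi)Y_i(\xi).
\]
Solving by least squares gives $a(x)=b(\xi,\Pi)$, where $b$ is Nash on the open semi-algebraic set on which these $n$ vectors are independent. The equations for $\xi$ and $\Pi$, together with $\dot y=b(\xi,\Pi)+u$, define a Nash system on the connected component containing the initial state. It is complete, because relaxed trajectories stay in $Z$, and its output $y$ realizes $p$.
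\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Shadowing by Nash systems} \label{sec:shadow}

We construct models which contain given Nash dynamics exactly and imitate the remaining equations with an accuracy that improves rapidly in time.

A function on $\real^m$ is \emph{Noetherian} (cf. \cite{BinyaminiNovikov}) if it has the form $Q(w)$, where $w:\real^m\to\real^s$ is analytic, $\partial w/\partial x_i=P_i(w)$ for all $i$, and $Q$ and the $P_i$ are polynomial. We call $(Q,P_1,\dots,P_m)$ its \emph{format}. Coordinates are Noetherian, and so are sums and products of Noetherian functions. If $y$ solves a polynomial equation $y'=V(y)$ on $\real$ and $\psi$ is Noetherian, then $y_1\circ\psi$ is Noetherian: append $y\circ\psi$ to $w$. In each case the new format depends only on the old formats and on $V$.

\begin{proposition} \label{prop:carleman}
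Let $F:\real\times\real^m\to\real$ and $R,\epsilon:[0,\infty)\to(0,\infty)$ be continuous, with $m\ge1$. There is a Noetherian function $\hat F$, whose format depends only on $m$, such that $|\hat F(t,x)-F(t,x)|\le\epsilon(t)$ on
\[
\Dom=\{(t,x)\mid t\ge0,\ |x_i|\le R(t)\text{ for all }i\}.
\]
\end{proposition}
\begin{IEEEproof}
We may assume that $R$ is increasing and $R(t)\ge t$. In this proof $x_0$ stands for $t$. For $k=0,1,\dots$ put $I_k=[k-\frac23,k+\frac23]$ and $R_k=R(k+2)$. By Theorem \ref{thm:kolmogorov}, on $[-R_k,R_k]^{m+1}$ we have
\[
F=\sum_{l=1}^{2m+3}\beta_{kl}\Big(\sum_{i=0}^m\mu_{kli}(x_i)\Big).
\]
Adding constants to the $\mu_{kli}$ and translating the $\beta_{kl}$, we arrange that all values of the inner functions with index $k+1$ exceed all those with index $k$ by at least one. Choose increasing numbers $a_k$ such that the intervals $a_k+[-R_k,R_k]$ are disjoint and $a_k-R_k\to\infty$.

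For $\nu\in\{0,1\}$ define continuous functions $A^\nu$, $\mu^\nu_{li}$ and $\beta^\nu_l$ on $\real$ by the following requirements for all $k\equiv\nu\pmod2$:
\begin{itemize}
\item $A^\nu=a_k$ on $I_k$;
\item $\mu^\nu_{li}(a_k+s)=\mu_{kli}(s)$ for $|s|\le R_k$;
\item $\beta^\nu_l=\beta_{kl}$ on the range of $\sum_i\mu_{kli}(x_i)$.
\end{itemize}
In each case the intervals are disjoint and tend to infinity. Interpolate linearly in the gaps, and extend by a constant to the left. Let $\chi^0+\chi^1=1$ be a continuous partition of unity on $[0,\infty)$, with $\chi^\nu$ supported in the $I_k$ of parity $\nu$. Then on $\Dom$
\begin{equation} \label{eq:network}
F=\sum_{\nu,l}\chi^\nu(t)\,\beta^\nu_l\Big(\sum_i\mu^\nu_{li}\big(A^\nu(t)+x_i\big)\Big).
\end{equation}
The argument of every function of one variable in \eqref{eq:network} tends to infinity with $t$, uniformly on $\Dom$. So it is a proper function on $\Dom$.

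Call a continuous function on $\Dom$ \emph{approximable} if, for every continuous tolerance $\epsilon(t)>0$, it is within $\epsilon(t)$ of a Noetherian function. Sums and products of approximable functions are approximable. We claim that $\beta\circ\psi$ is approximable if $\beta:\real\to\real$ is continuous and $\psi$ is approximable and proper.

By properness there is a continuous $\epsilon':\real\to(0,\infty)$ such that $\epsilon'(s)\le\epsilon(t)/2$ whenever $|s-\psi(t,x)|\le1$ for some $(t,x)\in\Dom$. Theorem \ref{thm:BP} gives a solution $y$ of the universal equation with $|y_1-\beta|\le\epsilon'$. Since $\beta$ is uniformly continuous on bounded sets, there is a Noetherian $\hat\psi$ with $|\hat\psi-\psi|\le1$ and $|\beta\circ\hat\psi-\beta\circ\psi|\le\epsilon(t)/2$ on $\Dom$. Then $y_1\circ\hat\psi$ is within $\epsilon(t)$ of $\beta\circ\psi$, as claimed.

It follows from \eqref{eq:network} that $F$ is approximable. The shape of \eqref{eq:network} depends only on $m$, and the universal equation is fixed. So the format depends only on $m$.
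\end{IEEEproof}

\begin{procedure} \label{proc:shadow}
Let $\xi_0$ be a complete state of Nash dynamics $(X,g)$ of dimension $d$, with orbit $L$. Let $(Z,F,H,z_0)$ be a smooth system, and let $\pi:Z\to L$ be a submersion with $\pi(z_0)=\xi_0$ and $D\pi\,F_\alpha=g_\alpha\circ\pi$. Let $B$ be a neighborhood of $z_0$ in $\pi^{-1}(\xi_0)$ consisting of complete states, and let $\epsilon>0$.
\begin{enumerate}
\item With $N=2\dim Z+1$, lift the system to an open set $W\subseteq L\times\real^N$, where it reads $\dot\xi=g_\alpha(\xi)$, $\dot\eta=E_\alpha(\xi,\eta)$. Choose a closed ball $\{\xi_0\}\times\{|\eta-\eta_0|\le\rho\}$ of complete states lying over $B$, with $\rho>0$.

\item Let $K_t\subset W$ be the set reached from this ball by relaxed inputs in time at most $t$. Let $\Phi_t$ be the time-$t$ map of the $\eta$-equation. Find a continuous $C(t)>0$ with $\|(D\Phi_t)^{-1}\|\le C(t)$ on the ball, for all relaxed inputs.

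\item Find Noetherian maps $\hat E_\alpha$ and $\hat H$ on $\real^{1+d+N}$ such that, for $t\ge0$ and $z\in K_t$,
\begin{align*}
|\hat E_\alpha(t,z)-E_\alpha(z)|&\le\rho\, e^{-t}/(2C(t)),\\
|\hat H(t,z)-H(z)|&\le\epsilon .
\end{align*}

\item Rewrite $\dot t=1$, $\dot\xi=g_\alpha(\xi)$, $\dot\eta=\hat E_\alpha(t,\xi,\eta)$, with readout $\hat H$ and initial state $(0,\xi_0,\eta_0)$, as a Nash system.
\end{enumerate}
\end{procedure}

\begin{theorem} \label{thm:shadow}
Procedure \ref{proc:shadow} yields a complete Nash system whose response map $q$ has the following property. For every input $u$ there is a $z\in B$ with $|q(u)-H(\phi_u(z))|\le\epsilon$.
\end{theorem}
\begin{IEEEproof}
For step 1), take a closed embedding $\iota:Z\to\real^N$. Consider the vector bundle over $Z$ whose fibre at $z$ is the orthogonal complement of $D\iota(\ker D\pi(z))$. The map
\[
(z,v)\mapsto(\pi(z),\iota(z)+v)\in L\times\real^N
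\]
embeds the zero section and has invertible differential along it. So it is a diffeomorphism on a tubular neighborhood of the zero section. After rescaling the fibres, it identifies the whole bundle with an open set $W$, the first coordinate being $\pi(z)$. Lift the $F_\alpha$ by a linear connection, and pull back $H$. Trajectories lift by parallel transport, so all states over $B$ are complete. We take $\eta_0=\iota(z_0)$ and $\rho$ small.

In step 2), $K_t$ is compact by Theorem \ref{thm:relaxed}. Hence the derivatives $\partial E_\alpha/\partial\eta$ are bounded on $K_t$, and Gronwall's inequality provides $C(t)$.

In step 3), the topology of $L$ may differ from that induced by $\real^d$. On the compact set $K_t$, however, $W$ and $\real^{d+N}$ induce the same topology. For each integer $k\ge0$, extend the restriction of $E_\alpha$ to $K_{k+1}$ continuously to $\real^{d+N}$. Combine these extensions by a partition of unity in $t$ subordinate to the intervals $(k-1,k+1)$. The result is continuous in $(t,z)$ and equals $E_\alpha(z)$ for $z\in K_t$. Treat $H$ in the same way, and apply Proposition \ref{prop:carleman} to all components.

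Now fix a relaxed input, and let $\eta(t)$ solve the equation of step 4). The component $\xi(t)$ is the same as in the lifted system. As long as $\eta(t)=\Phi_t(\zeta(t))$ with $|\zeta(t)-\eta_0|<\rho$, the point $(\xi(t),\eta(t))$ lies in $K_t$. The nonlinear variation of constants formula then gives
\[
\dot\zeta=(D\Phi_t(\zeta))^{-1}\textstyle\sum_\alpha\lambda_\alpha(t)\,(\hat E_\alpha-E_\alpha).
\]
Thus $|\dot\zeta|\le\rho e^{-t}/2$, and $|\zeta(t)-\eta_0|\le\rho/2$. On bounded time intervals, $(t,\eta(t))$ therefore stays in a compact subset of the relatively open set $\{(t,\Phi_t(\zeta))\mid t\ge0,\ |\zeta-\eta_0|<\rho\}$. So the solution and this representation persist for all $t\ge0$. At time $t$ the readout is within $\epsilon$ of the output of the lifted system started at $(\xi_0,\zeta(t))$, and this state lies over a point of $B$.

For step 4), collect in one map $w(t,\xi,\eta)$ the auxiliary functions of all components of $\hat E_\alpha$ and $\hat H$. By the chain rule, $\dot w$ is a polynomial in $w$ and $g_\alpha(\xi)$. The readout is a polynomial in $w$. Hence $(\xi,w)$ is the state of a Nash system on some $X\times\real^s$, which is complete by the previous paragraph.
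\end{IEEEproof}

\begin{corollary} \label{cor:universal}
For given $n$, $r$ and $U$ there are polynomial vector fields and a polynomial readout on some $\real^s$ with the following property. Let $(M,f,h,x_0)$ be a smooth system of dimension $n$, let $B$ be a neighborhood of $x_0$ consisting of complete states, and let $\epsilon>0$. Then some complete initial state in $\real^s$ gives a response map $q$ such that $q(u)$ is within $\epsilon$ of $h(\phi_u(B))$ for every input $u$.

In particular, if the smooth system is stable, then its response map is a uniform limit of response maps of this one polynomial system.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{thm:shadow} with $d=0$ and $Z=M$. The system in step 4) is then polynomial. Apart from its initial state it is determined by $r$, $U$ and the formats, and these depend only on $N=2n+1$.
\end{IEEEproof}

For instance, $\dot x_1=-x_1+u$, $\dot x_2=b(x_1)$, $y=x_2$ is stable for every smooth $b$. So the corollary applies, although past inputs can leave a permanent trace in the output.

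%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate realizations} \label{sec:main}

\begin{theorem} \label{thm:main}
Let $\Sigma$ be a complete analytic system of dimension $n$ with finitely many input values, such that $x_0$ is interior to $\reach(x_0)$. Let $p$ be its response map and $S$ its hidden germ.

\noindent
\emph{(i)} We have
\[
\tfrac12\,\sigma(S)\le\dist(p)\le\sigma(S).
\]
In particular, $p$ is a uniform limit of response maps of complete Nash systems if and only if $\sigma(S)=0$.

\noindent
\emph{(ii)} Suppose that $\Sigma$ is generic, or that every analytic germ $\psi$ at $x_0$ with $\trdeg A_{obs}(\psi)<\infty$ is constant. Then $\frac12\sigma(M)\le\dist(p)\le\sigma(M)$. Thus $\dist(p)=0$ if and only if $\Sigma$ is stable.

\noindent
\emph{(iii)} Suppose that $\sigma(C)>2\delta$ for every germ $C$ at $x_0$ of a one-dimensional analytic submanifold. If a complete Nash system of dimension $d$ approximates $p$ uniformly within $\delta$, then $\dist(p)=0$, and there are analytic coordinates $\psi$ at $x_0$ with
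\[
\trdeg A_{obs}(\psi)\le n\,(d-n+1).
\]
If in addition $\Sigma$ is fully actuated, then $p\in\Na$.

\noindent
\emph{(iv)} If $\Sigma$ is fully actuated and $n=1$, then $p\in\Na$ or $\dist(p)=\frac12\sigma(M)$.
\end{theorem}

\begin{IEEEproof}
\emph{(i)} If a complete Nash system approximates $p$ within $\delta$, then Corollary \ref{cor:lower} and \eqref{eq:smallest} give $\sigma(S)\le2\delta$. This is the lower bound.

For the upper bound take an optimal pair $(\Lambda,\xi_0)$ at $x_0$, with joint orbit $Z$, and put $H=h\circ\pr$. A small neighborhood $B$ of $x_0$ in $S$ corresponds to a neighborhood of $(\xi_0,x_0)$ in $\pi^{-1}(\xi_0)$. Its states are complete in $X\times M$, hence in $Z$. Theorem \ref{thm:shadow} gives $q\in\Na$ such that $q(u)$ is within $\epsilon$ of $h(\phi_u(B))$ for all $u$. This set contains $p(u)$, so
\[
\dist(p)\le\epsilon+\sup_u\diam h(\phi_u(B)).
\]
Now let $\epsilon$ and $B$ shrink.

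\emph{(ii)} By Corollary \ref{cor:generic} in the first case, and by Theorem \ref{thm:factor} in the second, $S$ is the germ of $M$. Apply (i).

\emph{(iii)} Let $\Lambda$ be the dynamics of the model, and take $\xi_1$ from Corollary \ref{cor:lower}. The germ $S(\Lambda,\xi_1,x_0)$ has sensitivity at most $2\delta$. So it contains no curve and is a point. Hence $(\Lambda,\xi_1)$ is optimal and $S$ is a point. By (i), $\dist(p)=0$. Theorem \ref{thm:factor} applies with $c=n$, and $n$ of the components of $j$ form the required coordinates. The last assertion is Proposition \ref{prop:actuated}.

\emph{(iv)} If $S$ is a point, then $p\in\Na$ by Proposition \ref{prop:actuated}. Otherwise $S$ is the germ of $M$, and (i) gives $\dist(p)\ge\frac12\sigma(M)$.

For the reverse inequality, take two copies of $\Sigma$ started at $x_0-\rho$ and $x_0+\rho$, with the mean of the two states as readout. Apply Corollary \ref{cor:universal} with
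\[
B=(x_0-2\rho,x_0)\times(x_0,x_0+2\rho).
\]
Scalar flows preserve order. Hence $q(u)$ is within $\epsilon$ of the midpoint of an interval which contains $p(u)$ and lies in $\phi_u([x_0-2\rho,x_0+2\rho])$. Letting $\epsilon$ and $\rho$ tend to zero gives $\dist(p)\le\frac12\sigma(M)$.
\end{IEEEproof}

\begin{example}
Consider the bistable switch
\[
\dot x=a(x)+u,\quad y=x,\quad a(x)=x-x^3+\mu\, b(x),
\]
where $U=\{-1,1\}$ and $b$ is analytic, with $b$ and $b'$ bounded. For small $\mu\neq0$, the function $a$ has exactly three zeros $x_-<x_0<x_+$, close to $-1,0,1$. We start at $x_0$, so Assumption \ref{ass} holds. The relaxed input with equal weights stretches every small interval around $x_0$ towards $(x_-,x_+)$. By Theorem \ref{thm:relaxed}, $\sigma(M)\ge x_+-x_-$.

Suppose a complete Nash system of dimension $d$ has uniform error less than $(x_+-x_-)/2$, a number close to one. Let $\psi$ be the coordinate from Theorem \ref{thm:main}(iii). The field of fractions of $A_{obs}(\psi)$ is closed under $d/dx=\frac12(f_1-f_{-1})$ and contains $a=(f_1\psi)/\psi'-1$. Therefore
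\[
\trdeg\real(a,a',a'',\dots)\le d .
\]

If $b(x)=\sum_{i=1}^k\sin(\omega_ix)$ with $\omega_1,\dots,\omega_k$ linearly independent over $\rat$, the left side is $k+1$. Even a coarse Nash model of this one-dimensional system thus needs at least $k+1$ states.

If $b(x)=\Gamma(2+\sin x)$, the left side is infinite. Indeed, after adjoining $x$, $\sin x$ and $\cos x$, the field contains all $\Gamma^{(k)}(2+\sin x)$, and Theorem \ref{thm:holder} applies. Hence no complete Nash system has error below $(x_+-x_-)/2$, however small $\mu\ne0$ is. For $\mu=0$ the system is polynomial.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusions}

Under Assumption \ref{ass}, Nash models can follow an analytic system arbitrarily closely for all time precisely when its output is stable along the hidden germ. Transversally to that germ, the dynamics have finite transcendence degree. So the invariant of exact realization theory also constrains approximate models of sensitive systems.

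Three questions are left open. We do not know whether the factor two in Theorem \ref{thm:main}(i) can be removed in general for scalar outputs. Theorem \ref{thm:factor} shows that $S$ is cut out by germs of finite transcendence degree, but does not decide in general which such germs are constant on $S$. Finally, for models with bounded state the lower bound remains valid, but our construction gives no matching upper bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

The following published results were used above.

\begin{theorem} \label{thm:orbit}
\cite{Nagano,SussmannOrbit,KMS}
The orbits of a family of analytic vector fields are connected immersed analytic submanifolds. Their tangent spaces are spanned by the vector fields and their iterated Lie brackets. A smooth map with values in an orbit is smooth as a map into that orbit.
\end{theorem}

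\begin{theorem} \label{thm:krener}
\cite{Krener}
Suppose the vector fields of a smooth system and their iterated brackets span the tangent space at $x$. Then every neighborhood of $x$ contains interior points of $\reach(x)$, and interior points of the set of states from which $x$ can be reached.
\end{theorem}

\begin{theorem} \label{thm:relaxed}
\cite{Sontag,Warga}
The relaxed inputs on $[0,T]$ form a weak$^*$ compact set, in which the piecewise-constant inputs with values in $U$ are dense. For complete initial states of a smooth system, the solution depends jointly continuously on the initial state, the relaxed input and $t\in[0,T]$.
\end{theorem}

\begin{theorem} \label{thm:kolmogorov}
\cite{Kolmogorov}
Every continuous function on a compact cube in $\real^m$, $m\ge2$, has the form $\sum_{l=1}^{2m+1}\beta_l\big(\sum_{i=1}^m\mu_{li}(x_i)\big)$ with continuous functions $\beta_l$ and $\mu_{li}$ of one variable.
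\end{theorem}

\begin{theorem} \label{thm:BP}
\cite{BournezPouly}
There is a fixed polynomial vector field $V$ on a Euclidean space with the following property. For all continuous $\beta:\real\to\real$ and $\epsilon:\real\to(0,\infty)$, the equation $y'=V(y)$ has a solution, defined on all of $\real$, such that $|y_1(s)-\beta(s)|\le\epsilon(s)$ for all $s$.
\end{theorem}

\begin{theorem} \label{thm:holder}
\cite{Holder}
The Gamma function and its derivatives are algebraically independent over $\real$.
\end{theorem}

\end{document}
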